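# Testing Correlation in Dense Graphs from Short Embeddings: Motif Counts Attain the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Erdős–Rényi graphs $\mathcal G(n,p)$ are either independent or have edge correlation $\rho$ under a hidden vertex matching. Each graph is compressed separately into $m$ bits by an arbitrary map, and a test sees only the two strings. For fixed $p$ and $\rho\to0$, we show that the least $m$ permitting detection satisfies
$$\log m\sim 4e\,\rho^{-2}\log^3(1/\rho),$$
provided that the right side is at most $\frac12\log n$. For smaller $\rho$, at least $n^{1/2-o(1)}$ bits are needed. The lower bound is unconditional, and the upper bound is attained by an inner product of motif counts. For $p=n^{-a}$ with irrational $a\in(0,1)$, small fixed $\rho$ and large $n$, the optimal $\log m$ has order $\rho^{-2/(1-a)}\log(1/\rho)$. In contrast, if the holders of the two graphs may talk to each other, then for $p=1/2$ and $n^{-1/2+\epsilon}\le\rho\le n^{-\epsilon}$ the cost is $\Theta(\rho^{-4}\log^2 n)$ bits.

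## 1 Introduction

Large objects are often compared through summaries. For two aligned binary vectors with correlation $\rho$ this is cheap: $\Theta(\rho^{-2})$ bits are necessary and sufficient to detect the correlation [HLPS19]. Networks usually come without an alignment, yet they too are compared through summaries computed from each one separately:

- In graph retrieval, every graph is stored as a fingerprint before the query is known.
- In graph learning, spectral methods and neural networks map each graph to a vector, and similarity is read from the vectors.
- In the comparison of networks with different owners, each owner may release only a short report.

Huang and Yang [HY25] motivate their work on correlation testing by the information that graph embeddings discard. Their test detects any constant correlation when $p\ge n^{-1+\delta}$. It is itself an inner product of two separately computed vectors, whose entries are motif counts. These vectors have length exponential in a power of $1/\rho$, and Huang and Yang ask how large the motifs need to be. Lower bounds for low-degree polynomials [DDL25] give evidence on this question, but say nothing about other summaries.

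We ask whether any embedding at all can be much shorter than a vector of motif counts.

**Definition 1** (Testing problem). Under $\mathcal P_0$, the graphs $G_1,G_2$ are independent samples of $\mathcal G(n,p)$. Under $\mathcal P_1$, draw $G_1\sim\mathcal G(n,p)$. Independently for each pair of vertices, keep its status with probability $\rho$ and resample it otherwise. Relabel the result by a uniform permutation $\pi$ to obtain $G_2$.

This is the correlated Erdős–Rényi model with correlation coefficient $\rho$. The *risk* of a test is the sum of its Type I and Type II errors.

**Definition 2** (Embedding test). An *$m$-bit embedding test* consists of two maps $\Phi_1,\Phi_2$ from graphs on $[n]$ to $\{0,1\}^m$, and a decision rule applied to $(\Phi_1(G_1),\Phi_2(G_2))$. Let $m^*(n,p,\rho)$ be the least $m$ for which some such test has risk at most $0.05$.

The maps and the rule may depend on $n,p,\rho$ and may take any amount of time. They need not be polynomial, continuous or invariant under relabeling. A vector of $d$ numbers with $b$ bits each counts as $db$ bits. Randomization, even shared, does not help, since one can fix its best outcome.

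### 1.1 Main Results

Put
$$D(\rho)=2e\,\rho^{-2}\log^2(1/\rho),\qquad \Lambda(\rho)=2D(\rho)\log(1/\rho)=4e\,\rho^{-2}\log^3(1/\rho).$$

**Theorem 1.** *Fix $p,\epsilon\in(0,1)$, and let $\rho=\rho_n\to0$.*

*(i) If $\log m\le(1-\epsilon)\min\{\Lambda(\rho),\frac12\log n\}$, then every $m$-bit embedding test has risk at least $1-O(\rho)$.*

*(ii) If $\Lambda(\rho)\le(1-\epsilon)\log n$, then an inner product of rounded motif counts, with $\log m\le(1+o(1))\Lambda(\rho)$, gives a test of risk $o(1)$.*

*In particular, $\log m^*\sim\Lambda(\rho)$ when $\Lambda(\rho)\le\frac12\log n$, and $m^*\ge n^{1/2-o(1)}$ when $\Lambda(\rho)\ge\frac12\log n$.*

An advantage of order $\rho$ is already obtained from one bit per graph, namely whether it has more edges than expected. In the range of (i), all further bits improve this by at most a constant factor. Theorem 1 also gives a sharp threshold for embeddings of polynomial size.

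**Corollary 1.** *Fix $p,\epsilon\in(0,1)$ and $\gamma\in(0,1/2)$, and put*
$$\rho_\gamma^2=\frac{e}{2\gamma}\cdot\frac{(\log\log n)^3}{\log n}.$$
*The optimal risk of $\lfloor n^\gamma\rfloor$-bit embedding tests tends to $1$ if $\rho\le(1-\epsilon)\rho_\gamma$, and to $0$ if $\rho\ge(1+\epsilon)\rho_\gamma$.*

With both graphs in hand, the threshold is $\rho^2\asymp(\log n)/n$ [WXY23]. The loss from embedding is therefore very large.

The next result concerns the sparser graphs treated in [HY25].

**Theorem 2.** *Let $p=n^{-a+o(1)}$ with $a\in(0,1)$. Assume that $a$ is irrational or that $|\log(n^ap)|\to\infty$. There are $c,C,\rho_0>0$, depending only on $a$, such that for every fixed $\rho\in(0,\rho_0]$ and all large $n$,*
$$c\,\rho^{-2/(1-a)}\log(1/\rho)\le\log m^*(n,p,\rho)\le C\,\rho^{-2/(1-a)}\log(1/\rho).$$
*The upper bound is attained by signs of motif counts.*

Finally, suppose that two parties hold $G_1$ and $G_2$ and may exchange messages in any number of rounds.

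**Theorem 3.** *Let $p=1/2$ and $\rho\to0$. There is an absolute constant $c>0$ such that every protocol exchanging at most $c\rho^{-4}\log^2(1/\rho)$ bits has risk at least $1-O(\rho)$. If $\rho^2\ge40(\log n)/n$, then a single message of $O(\rho^{-4}\log^2n)$ bits lets its receiver decide with risk $o(1)$.*

The two bounds match for $n^{-1/2+\epsilon}\le\rho\le n^{-\epsilon}$. At $\rho=1/\log n$, one message of $O(\log^6n)$ bits suffices, while embeddings need $n^{1/2-o(1)}$ bits. So a proof of Theorem 1(i) must use that *both* graphs are compressed.

These theorems bound the size of summaries, not running time. They do not determine $m^*$ for dense graphs once it exceeds $\sqrt n$; see Section 6.

### 1.2 Test Statistics

Let $\mathcal E=\binom{[n]}2$. We identify a graph $G$ with the vector
$$x_i=\frac{\mathbf 1\{i\in E(G)\}-p}{\sqrt{p(1-p)}},\qquad i\in\mathcal E,$$
and a function of $G$ with its multilinear polynomial in $x$. The monomials $\chi_F=\prod_{i\in F}x_i$, $F\subseteq\mathcal E$, form an orthonormal basis under $\mathcal G(n,p)$. The noise operator $T_t\chi_F=t^{|F|}\chi_F$ averages a function over a *$t$-noisy copy* of $x$, in which each coordinate is kept with probability $t$ and resampled otherwise.

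A *motif* is an unlabeled graph with at least one edge and no isolated vertex. If $H$ has $\#H>0$ copies in the complete graph on $[n]$, its normalized signed count is
$$\phi_H=(\#H)^{-1/2}\sum_{F\cong H}\chi_F .$$

Write $g^\pi$ for the function $g$ applied after relabeling by $\pi$. Then $\mathbb E_{\mathcal P_1}[f(G_1)g(G_2)\mid\pi]=\langle f,T_\rho g^\pi\rangle$. Averaging over $\pi$ projects onto the invariant functions, of which $1$ and the $\phi_H$ form an orthonormal basis. This gives the standard expansion [MWXY24, DDL25]
$$\mathbb E_{\mathcal P_1}[f(G_1)g(G_2)]=\mathbb Ef\,\mathbb Eg+\sum_H\rho^{\mathsf e(H)}\langle f,\phi_H\rangle\langle g,\phi_H\rangle. \tag{1}$$

For a family $\mathcal M$ of connected motifs with $k$ edges, the statistic of [HY25] is, up to scaling,
$$\mathcal T_{\mathcal M}=\sum_{H\in\mathcal M}\phi_H(G_1)\phi_H(G_2). \tag{2}$$
Its squared signal-to-noise ratio is $|\mathcal M|\rho^{2k}$. Families with $|\mathcal M|\ge\rho^{-2k}$ first exist at $k\approx D(\rho)$, where $\rho^{-2k}\approx e^{\Lambda(\rho)}$. This explains the formula in Theorem 1.

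Applying (1) directly does not give the lower bound, because an $m$-bit message can have $2^m$ values and exploit terms of degree far above $\log m$. We instead expand the *Fisher information matrix* of the message. Its trace is $O(m)$, so its expansion can be cut at degree about $\log m/\log(1/\rho)$. Symmetry then shows that the remaining terms are either negligible or indexed by small connected motifs.

### 1.3 Related Work

*Algorithms and computational hardness.* Correlation tests that sum over many subgraph counts go back to [BCL+19] and were developed in [MWXY24, HY25]. Ding and Li [DL23] recover the matching in polynomial time at constant correlation when $p\ge n^{-1+\delta}$. Low-degree lower bounds appear in [MWXY24, DDL25], and for geometric graphs in [HJLL26]. The works [HKK+26, CL26] derive rigorous consequences of low-degree bounds in other settings. We know of no earlier bound for arbitrary embeddings of dense graphs beyond the order $\rho^{-2}$ inherited from aligned vectors.

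*Information-theoretic analysis.* The detection threshold for fully observed dense graphs is due to [WXY23]. Huang and Yang [HY26] find the sharp threshold when one observes a random induced subgraph of each graph. This is one particular embedding. For fixed $p$ and $\rho=n^{-o(1)}$ it gives $m^*\le n^{1+o(1)}$.

*Communication constraints.* Distributed independence testing was introduced in [AC86], and [HLPS19] treats interactive protocols for aligned vectors. Gaps between simultaneous and one-way communication are known for other problems [BJKS02]. The principle that an $m$-bit message has Fisher information of trace $O(m)$ is due to Barnes, Han and Özgür [BHÖ20]. Section 5 is related to the study of Fourier growth of protocols [GSTW23].

*Tools.* We bound matrix polynomials by iterating the noncommutative Khintchine inequality, following [HP93, BLNvH25]. The gain from a path joining the row and column indices is familiar from graph matrices [AMP16]. The growth rate in Lemma 1 goes back to Lupanov [Lup60], and Section 4 rests on a limit theorem of Janson [Jan94].

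### 1.4 Notation and Paper Organization

Logarithms are natural. We write $\mathsf v(H)$ and $\mathsf e(H)$ for the numbers of vertices and edges of $H$, and $(n)_v=n(n-1)\cdots(n-v+1)$. For a matrix, $\|\cdot\|_r$ is the Schatten $r$-norm and $\|\cdot\|_{\rm op}$ is the operator norm. For a function, $\|\cdot\|$ is the $L^2$ norm under $\mathcal G(n,p)$. In Sections 2 and 3, implied constants may depend on $p$ and $\epsilon$.

Section 2 proves the lower bound in Theorem 1, and Section 3 proves the upper bound. Sections 4 and 5 prove Theorems 2 and 3. Section 6 lists open problems. The propositions and lemmas are proved in the appendices.

## 2 General Embeddings

Fix $\Phi_1,\Phi_2$. Let $P_0$ be the law of $(\Phi_1(G_1),\Phi_2(G_2))$ under $\mathcal P_0$, and let $P_\pi$ be its law under $\mathcal P_1$ given $\pi$.

**Theorem 4.** *Fix $p,\epsilon\in(0,1)$. If $\rho\to0$ and $\log m\le(1-\epsilon)\Lambda(\rho)$, then*
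$$\mathbb E_\pi\,\mathrm{TV}(P_\pi,P_0)=O\Big(\rho\big(1+m\,n^{-(1-\epsilon)/2}\big)\Big).$$

By convexity, the risk is at least $1-\mathbb E_\pi\mathrm{TV}(P_\pi,P_0)$. So Theorem 4 implies Theorem 1(i). The proof concerns the following objects.

**Definition 3.** Let $\Sigma(x)$ be a symmetric $\mathcal E\times\mathcal E$ matrix depending on the graph $x$, with coefficients $\widehat\Sigma(i,F,j)=\mathbb E[\Sigma_{ij}\chi_F]$. We call $\Sigma$ an *$m$-admissible field* if

1. $0\preceq\Sigma(x)\preceq I$ for every $x$;
2. $\operatorname{tr}\Sigma(x)\le m$ for every $x$;
3. $\widehat\Sigma(\pi i,\pi F,\pi j)=\widehat\Sigma(i,F,j)$ for every permutation $\pi$ of $[n]$.

Its *stability* at level $s$ is $\mathcal S_s(\Sigma)=\sum_{i,F,j}s^{|F|}\,\widehat\Sigma(i,F,j)^2$.

### 2.1 Error Control via Fisher Information

We spend a small part of the noise on smoothing each embedding, and interpolate in the correlation that remains.

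**Proposition 1.** *Let $\eta\in(0,1)$ and $s=\rho/\eta^2\le1$. There is a constant $C=C(p,\eta)$ such that*
$$\mathbb E_\pi\,\mathrm{TV}(P_\pi,P_0)\le C\rho\,\sup_\Sigma\mathcal S_s(\Sigma)^{1/2},$$
*where the supremum is over $m$-admissible fields.*

The proof is in Appendix A.1.

### 2.2 Stability Control via Connectivity

Call a triple $(i,F,j)$ *linked* if the edges $i$ and $j$ lie in the same component of the graph with edge set $F\cup\{i,j\}$. Otherwise call it *split*. Linked triples are controlled by the trace condition.

**Proposition 2.** *There is $C_p\ge2$ such that for every $m$-admissible field, every even $r\ge2$ and every $k\ge0$,*
$$\sum_{\text{linked},\ |F|=k}\widehat\Sigma(i,F,j)^2\le(C_pr)^{k+1}\,m^2\,n^{-1+2/r}.$$

Split triples are controlled by the condition $\Sigma\preceq I$, and their bound does not involve $m$. Define the weighted count of motifs
$$N_k(L)=\sum_{H\text{ connected},\ \mathsf e(H)=k}L^{\mathsf v(H)}.$$

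**Proposition 3.** *Let $0<\delta\le1$ and $0<s\le1/4$, and let $K\ge0$ be an integer with $4K+2\le\delta n/6$. For every $m$-admissible field,*
$$\sum_{\text{split},\ |F|\le2K}s^{|F|}\,\widehat\Sigma(i,F,j)^2\le16\sum_{k=1}^{K+1}k\,N_k(6/\delta)\,\big((1+\delta)s\big)^{2k-2}.$$

The proofs are in Appendices A.2 and A.3. Terms of degree up to $2K$ are charged to motifs with only about $K$ edges. This is what makes the constant in Theorem 1 sharp.

### 2.3 Enumeration of Motifs

**Lemma 1.** *Put $\kappa(k)=2k/(e\log^2k)$, and fix $L\ge1$ and $\theta\in(0,1)$.*

*(a) As $k\to\infty$, $N_k(L)\le\kappa(k)^ke^{o(k)}$.*

*(b) At least $\kappa(k)^ke^{-o(k)}$ connected motifs have $k$ edges and $\lfloor2k/\log k\rfloor$ vertices.*

*(c) If $u\to0$ and $K\le\theta D(u)$, then $\sum_{k=1}^{K+1}kN_k(L)u^{2k-2}=O(1)$.*

The proof is in Appendix B.1. The function $D$ is chosen so that, for each fixed $c>0$,
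$$u^2\,\kappa\big(cD(u)+O(1)\big)\to c\qquad(u\to0). \tag{3}$$
Indeed, $\log D(u)\sim2\log(1/u)$.

*Proof of Theorem 4.* We may assume $m\le n^2$. Choose constants $\eta,\delta\in(0,1)$ with $\eta^4(1+\delta)^{-2}>1-\epsilon/2$, and an even integer $r\ge2/\epsilon$. Put
$$s=\rho/\eta^2,\qquad u=(1+\delta)s,\qquad K=\min\big\{\lfloor(1-\epsilon/2)D(\rho)\rfloor,\ \lceil\log n\rceil\big\}.$$
Let $\Sigma$ be $m$-admissible, and let $n$ be large. We bound three groups of terms in $\mathcal S_s(\Sigma)$.

*High degree.* By Parseval's identity, the terms with $|F|>2K$ contribute at most $s^{2K}\mathbb E\operatorname{tr}\Sigma^2\le s^{2K}m$. If $K=\lceil\log n\rceil$, this is at most $1$ because $s\le1/e$. Otherwise $2K\log(1/s)=(1-\epsilon/2+o(1))\Lambda(\rho)\ge\log m$, and it is again at most $1$.

*Linked triples.* Since $s\le1/(2C_pr)$, Proposition 2 bounds their contribution by $2C_pr\,m^2n^{-1+\epsilon}$.

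*Split triples with $|F|\le2K$.* We have $D(u)\sim\eta^4(1+\delta)^{-2}D(\rho)$, so $K\le\theta D(u)$ for a constant $\theta<1$. By Proposition 3 and Lemma 1(c), they contribute $O(1)$.

Hence $\mathcal S_s(\Sigma)=O(1+m^2n^{-1+\epsilon})$, and Proposition 1 completes the proof. ∎

**Remark 1.** Theorem 4 applies even when the decision rule is told $\pi$, an independent uniform permutation being supplied under $\mathcal P_0$. In that setting the exponent $1/2$ cannot be improved when $\rho=n^{-o(1)}$.

To see this, let each embedding list the degrees of the vertices $1,\dots,\ell$. About $N=\ell^2/n$ matched pairs have both degrees listed. The sum of the products of their standardized degrees has mean $0$ or $\rho N$, and variance $O(N)$. So $O(\rho^{-1}\sqrt n\log n)$ bits suffice.

## 3 Motif Embeddings: Construction and Detection Guarantees

We use the motifs of Lemma 1(b), whose average degree is about $\log k$. They have few vertices, which keeps the second moment under control.

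**Lemma 2.** *Let $H,H'$ be connected motifs with $k$ edges and $v=\lfloor2k/\log k\rfloor\le n/2$ vertices, where $k$ is large. Then*
$$\phi_H\phi_{H'}=\mathbf 1\{H=H'\}+W+R,$$
*where $W$ is homogeneous of degree $2k$, $\|W\|^2\le1+\mathbf 1\{H=H'\}$, and $\|R\|^2\le e^{O(k)}/n$.*

The proof is in Appendix B.2.

*Proof of Theorem 1(ii).* Fix $\delta\in(0,\epsilon)$, and put
$$k=\lceil(1+\delta)D(\rho)\rceil,\qquad M=\lceil k\rho^{-2k}\rceil .$$
By (3), Lemma 1(b) supplies $\rho^{-2k}(1+\delta-o(1))^k\ge M$ motifs. Let $\mathcal M$ consist of $M$ of them. Since $k=o(\Lambda(\rho))$,
$$\log M=(1+\delta+o(1))\Lambda(\rho).$$
Since $(1+\delta)(1-\epsilon)<1$, we also have $e^{O(k)}/n=o(\rho^{2k})$.

Under $\mathcal P_0$, the statistic (2) has mean $0$ and variance $M$. Under $\mathcal P_1$ it has mean $\mu=M\rho^k$, and $\mu^2/M\ge k\to\infty$. The products $\phi_H\phi_{H'}$ are invariant, and $T_{\sqrt\rho}$ is a contraction. Hence Lemma 2 gives
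$$\mathbb E_{\mathcal P_1}\mathcal T_{\mathcal M}^2=\sum_{H,H'\in\mathcal M}\big\|T_{\sqrt\rho}(\phi_H\phi_{H'})\big\|^2\le M^2\big(\rho^k+o(\rho^k)\big)^2+O(M)=(1+o(1))\mu^2 .$$
By Chebyshev's inequality, $\mathcal T_{\mathcal M}/\mu$ tends in probability to $0$ under $\mathcal P_0$ and to $1$ under $\mathcal P_1$.

Now clip each count to $[-M,M]$ and round it to a multiple of $M^{-3}$. This takes $O(M\log M)$ bits per graph. With probability at least $1-2/M$, no count is clipped, and then rounding changes (2) by at most $2/M$. Thresholding the rounded inner product at $\mu/2$ therefore has risk $o(1)$. Finally, let $\delta\to0$ slowly. ∎

*Proof of Corollary 1.* The function $\Lambda$ is decreasing, and $\Lambda(c\rho_\gamma)\sim c^{-2}\gamma\log n$ for fixed $c>0$. Theorem 1(i) gives the first claim. For the second, replace $G_1$ by a noisy copy to lower the correlation to $(1+\epsilon)\rho_\gamma$, and apply Theorem 1(ii). ∎

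## 4 Extension to the Sparser Regime via a Gaussian Limit

In this section $\rho$ is fixed and $p$ is as in Theorem 2. It is enough to prove that every subsequence of values of $n$ has a further subsequence along which the bounds hold. By the assumption on $p$, we may therefore suppose that $n^{\mathsf v(H)}p^{\mathsf e(H)}$ tends to $0$ or to $\infty$ for every motif $H$.

Call $H$ *visible* if this limit is $\infty$ for every motif contained in $H$. Let $\mathcal V$ be the set of connected visible motifs. Let $(Z_H,Z_H')_{H\in\mathcal V}$ be independent standard Gaussian pairs with correlations $\rho^{\mathsf e(H)}$. In the limit, an embedding of bounded size sees only these variables.

**Lemma 3.** *Fix $m$ and a sequence of pairs of $m$-bit embeddings. Along a subsequence, the law of $(\Phi_1(G_1),\Phi_2(G_2))$ under $\mathcal P_1$ converges to the law of a pair $(B,B')$ such that $B-Z-Z'-B'$ is a Markov chain. If both embeddings list the signs of a fixed finite set of counts $\phi_H$ with $H\in\mathcal V$, then $B$ and $B'$ list the signs of the corresponding $Z_H$ and $Z_H'$.*

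**Lemma 4.** *(a) There is an absolute constant $C_1$ such that at most $(C_1k^{1-a})^k$ members of $\mathcal V$ have $k$ edges.*

*(b) There is $c_1=c_1(a)>0$ such that for every large $v$, and some $k\le v/a$, at least $(c_1v^{1/a-1})^v$ members of $\mathcal V$ have $k$ edges.*

The proofs are in Appendices B.3 and B.4.

We also use the Gaussian strong data processing inequality [EC98, HLPS19]. It states that if $(Y_h,Y'_h)$ are independent standard Gaussian pairs with correlations in $[0,t]$, and $B-Y-Y'$ is a Markov chain, then $I(B;Y')\le t^2I(B;Y)$. The case of countably many pairs follows from the finite case by taking limits.

*Proof of Theorem 2.* For the lower bound, put
$$K=\lfloor(10C_1\rho^2)^{-1/(1-a)}\rfloor,\qquad m=\lfloor\rho^{-2K}/2\rfloor,$$
and take $(B,B')$ from Lemma 3. Split $Z=(Z_\le,Z_>)$ according to whether $\mathsf e(H)\le K$, and split $Z'$ likewise. Given $Z_\le$, the vector $Z'_\le$ is independent of $(B,Z'_>)$. Hence
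$$I(B;B')\le I(B,Z_\le;Z')=I(Z_\le;Z'_\le)+I(B;Z'_>\mid Z_\le).$$
Since $-\frac12\log(1-t)\le t$ for $t\le1/2$, Lemma 4(a) bounds the first term by
$$\sum_{k=1}^K(C_1k^{1-a}\rho^2)^k\le\frac19 .$$
By strong data processing, the second term is at most $\rho^{2K}m\le1/2$. Pinsker's inequality then bounds the total variation distance between $(B,B')$ and the product of its marginals by $0.6$. That product is the limit law under $\mathcal P_0$. So the limiting risk is at least $0.4$, and $m^*>m$.

For the upper bound, apply Lemma 4(b) with $v=\lceil C_2\rho^{-2/(1-a)}\rceil$. If $C_2=C_2(a)$ is large, the family has at least $(2\rho^{-2/a})^v\ge2^v\rho^{-2k}$ members. Choose $M=\lceil1000\rho^{-2k}\rceil$ of them, and let each embedding list the signs of their counts.

In the limit, the $M$ products of corresponding signs are independent. Their mean is $0$ under $\mathcal P_0$ and $\frac2\pi\arcsin\rho^k\ge\rho^k/2$ under $\mathcal P_1$. By Chebyshev's inequality, thresholding their sum at $M\rho^k/4$ has limiting risk at most $32/(M\rho^{2k})<0.05$. Finally, $\log M=O(\rho^{-2/(1-a)}\log(1/\rho))$. ∎

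## 5 Interactive Protocols

Let $p=1/2$, so that $x\in\{\pm1\}^{\mathcal E}$. We may again assume that the protocol is deterministic. If it exchanges at most $m$ bits, including the answer, it partitions the input pairs into at most $2^m$ rectangles $S\times S'$, on each of which the answer is constant.

Let $\mathcal A$ be the set of rectangles on which it answers "correlated". Define the polynomial
$$h(z)=\mathbb E_\pi\sum_{S\times S'\in\mathcal A}\mathbb E\big[\mathbf 1_S\,T_z\mathbf 1_{S'}^\pi\big]=\sum_{k\ge0}c_kz^k .$$
The risk equals $1-(h(\rho)-h(0))$. Evaluating $h$ at complex correlations gives the following bound.

**Lemma 5.** *For every $k\ge1$, $|c_k|\le\big(16\max\{m/k,1\}\big)^{k/2}$.*

The proof is in Appendix B.5.

*Proof of Theorem 3.* Put $K=\lfloor D(\rho)/2\rfloor$, and suppose that $m\le K/(64\rho^2)$. By Lemma 5, $|c_k|\rho^k\le2^{-k}$ for $k>K$. These terms sum to $O(\rho)$.

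Let $\psi$ be the indicator of the answer "correlated". By (1),
$$c_k=\sum_{\mathsf e(H)=k}\mathbb E_{\mathcal P_0}\big[\psi\,\phi_H(G_1)\phi_H(G_2)\big].$$
The Cauchy–Schwarz and Bessel inequalities give
$$\Big(\sum_{k=1}^Kc_k\rho^k\Big)^2\le\sum_{\mathsf e(H)\le K}\rho^{2\mathsf e(H)}\le\prod_{\substack{H\text{ connected}\\ \mathsf e(H)\le K}}\big(1-\rho^{2\mathsf e(H)}\big)^{-1}-1 .$$
This is $O(\rho^2)$ by Lemma 1(c). The lower bound follows.

For the upper bound, put $\ell=\lceil32\rho^{-2}\log n\rceil+1\le n$ and $N=\binom\ell2$. The first party sends the subgraph of $G_1$ induced on $[\ell]$. Write $x'$ for the vector of $G_2$. The second party answers "correlated" if some injection $\sigma:[\ell]\to[n]$ satisfies
$$\sum_{i\in\binom{[\ell]}2}x_ix'_{\sigma(i)}\ge\rho N/2 .$$
By Hoeffding's inequality and a union bound, the risk is at most $(n^\ell+1)e^{-\rho^2N/8}\le2n^{-\ell}$. ∎

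## 6 Discussions and Future Directions

For dense graphs, weak correlation and embeddings of up to $\sqrt n$ bits, motif counts determine $\log m^*$ to leading order. In this range the degree $D(\rho)$ suggested by the low-degree heuristic has an unconditional meaning: it is asymptotic to $\log m^*/(2\log(1/\rho))$. Several questions remain.

- *Beyond $\sqrt n$ bits.* For fixed $p$, $\rho=n^{-o(1)}$ and $\Lambda(\rho)\ge\log n$, Theorem 1 and [HY26] place $m^*$ between $n^{1/2-o(1)}$ and $n^{1+o(1)}$. We conjecture that the upper bound is correct. By Remark 1, a proof must use that the decision rule does not know $\pi$.
- *Sparse graphs.* Theorem 2 leaves open the leading constant and the case $\rho\to0$. It also excludes $p\asymp n^{-a}$ with rational $a$, where some subgraph counts have Poisson limits.
- *Interaction.* The bounds of Theorem 3 do not match when $\rho=n^{-o(1)}$.

## Appendix A Proof of Propositions

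### A.1 Proof of Proposition 1

For $b$ in the range of $\Phi_1$, put $f_b=T_\eta\mathbf 1\{\Phi_1=b\}$. These functions are positive and sum to $1$. Define the Fisher information matrix
$$J_1(x)=\sum_b\frac{\nabla f_b(x)\nabla f_b(x)^\top}{f_b(x)} .$$
Define $g_{b'}$ and $J_2$ from $\Phi_2$ in the same way.

**Step 1: Bounds on $J_1$ and $J_2$.** Fix $x$, and let $y$ be an $\eta$-noisy copy of $x$. The $y_i$ are independent, with means $\eta x_i$ and variances $\sigma_i^2\ge1-\eta$. Put $\xi_i=\eta(y_i-\eta x_i)/\sigma_i^2$. Every multilinear $f$ satisfies
$$\partial_i(T_\eta f)(x)=\eta\,\mathbb E[\partial_if(y)]=\mathbb E[f(y)\xi_i].$$
Thus $\nabla f_b(x)/f_b(x)=\mathbb E[\xi\mid\Phi_1(y)=b]$, and
$$J_1(x)=\operatorname{Cov}\big(\mathbb E[\xi\mid\Phi_1(y)]\big)\preceq\operatorname{Cov}(\xi)\preceq(1-\eta)^{-1}I .$$

The two values of $y_i$ differ by $(p(1-p))^{-1/2}$. Pinsker's inequality therefore gives
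$$\operatorname{Var}\big(\mathbb E[y_i\mid\Phi_1(y)]\big)\le\frac{I(y_i;\Phi_1(y))}{2p(1-p)} .$$
By independence, $\sum_iI(y_i;\Phi_1(y))\le I(y;\Phi_1(y))\le m$. With $C_0=(p(1-p))^{-1}(1-\eta)^{-2}$, we obtain
$$0\preceq J_1(x)\preceq C_0I,\qquad\operatorname{tr}J_1(x)\le C_0m .$$
The same bounds hold for $J_2$.

For $J\in\{J_1,J_2\}$, let $J^\pi$ be the Fisher matrix of the relabeled embedding. It obeys the same bounds, and $\widehat{J^\pi}(i,F,j)=\widehat J(\pi i,\pi F,\pi j)$. Hence $\Sigma_1=C_0^{-1}\mathbb E_\pi J_1^\pi$ and $\Sigma_2=C_0^{-1}\mathbb E_\pi J_2^\pi$ are $m$-admissible.

**Step 2: Interpolation.** Since $T_\rho=T_\eta T_sT_\eta$,
$$P_\pi(b,b')=\langle f_b,T_sg_{b'}^\pi\rangle,\qquad P_0(b,b')=\langle f_b,T_0g_{b'}^\pi\rangle .$$
Expanding in monomials shows that
$$\frac d{dt}\langle f,T_tg\rangle=\mathbb E_t\big[\nabla f(x)\cdot\nabla g(x')\big],$$
where under $\mathbb E_t$ we have $x\sim\mathcal G(n,p)$ and $x'$ is a $t$-noisy copy of $x$.

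The weights $f_b(x)g_{b'}^\pi(x')$ sum to $1$. So by Cauchy–Schwarz,
$$\Big(\sum_{b,b'}\big|\nabla f_b(x)\cdot\nabla g_{b'}^\pi(x')\big|\Big)^2\le\sum_{b,b'}\frac{\big(\nabla f_b(x)\cdot\nabla g_{b'}^\pi(x')\big)^2}{f_b(x)\,g_{b'}^\pi(x')}=\operatorname{tr}\big(J_1(x)J_2^\pi(x')\big).$$
Integrating in $t$ and using Jensen's inequality,
$$2\,\mathbb E_\pi\mathrm{TV}(P_\pi,P_0)\le\int_0^s\Big(\mathbb E_\pi\mathbb E_t\operatorname{tr}\big(J_1(x)J_2^\pi(x')\big)\Big)^{1/2}dt .$$

The expectation inside the root equals $C_0\sum t^{|F|}\widehat J_1(i,F,j)\widehat\Sigma_2(i,F,j)$. Since $\widehat\Sigma_2$ is invariant, we may replace $\widehat J_1$ by its average $C_0\widehat\Sigma_1$. For $t\le s$, the result is at most $C_0^2\big(\mathcal S_s(\Sigma_1)\mathcal S_s(\Sigma_2)\big)^{1/2}$. This proves the proposition with $C=C_0/(2\eta^2)$. ∎

### A.2 Proof of Proposition 2

Let $w^2$ be the sum in question, and assume $w>0$. Put $c(i,F,j)=\widehat\Sigma(i,F,j)/w$ on linked triples with $|F|=k$, and $c=0$ on all other triples. Then $c$ is invariant and $\sum c^2=1$. Define the random matrix $Q$ by $Q_{ij}=\sum_Fc(i,F,j)\chi_F$. Since $\|\Sigma\|_1=\operatorname{tr}\Sigma\le m$,
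$$w=\mathbb E\operatorname{tr}(\Sigma Q^\top)\le m\,\mathbb E\|Q\|_{\rm op}\le m\,\big(\mathbb E\|Q\|_r^r\big)^{1/r}. \tag{4}$$

**Step 1: Flattenings.** For $0\le\ell\le k$, define a deterministic matrix $Q_\ell$ as follows. Its rows are the pairs $(i,F_1)$ with $|F_1|=\ell$. Its columns are the pairs $(j,F_2)$ with $|F_2|=k-\ell$. Its entry is $c(i,F_1\cup F_2,j)$, which vanishes unless $F_1\cap F_2=\emptyset$. Thus $\|Q_\ell\|_2^2=\binom k\ell\le2^k$.

Each row or column index covers at most $2k+2$ vertices. If an entry is nonzero, its row and column cover a common vertex, because the triple is linked. Let $Q_\ell^u$ be the submatrix formed by the rows and columns that cover the vertex $u$. By invariance, $\|Q_\ell^u\|_2$ does not depend on $u$. Therefore
$$\|Q_\ell^u\|_2^2\le(2k+2)2^k/n .$$

Let $g,h$ be unit vectors, and let $g^u,h^u$ be their restrictions to the indices that cover $u$. Both $\sum_u\|g^u\|^2$ and $\sum_u\|h^u\|^2$ are at most $2k+2$. Hence
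$$|g^\top Q_\ell h|\le\sum_u\|Q_\ell^u\|_2\,\|g^u\|\,\|h^u\|\le(2k+2)^{3/2}2^{k/2}n^{-1/2}.$$
It follows that
$$\|Q_\ell\|_r\le\|Q_\ell\|_{\rm op}^{1-2/r}\|Q_\ell\|_2^{2/r}\le(2k+2)^{3/2}2^{k/2}n^{-1/2+1/r}. \tag{5}$$
For $k=0$ we have $Q=Q_0$, and (4) and (5) give the claim.

**Step 2: Decoupling.** Let $k\ge1$. Color the elements of $\mathcal E$ independently and uniformly with $k$ colors. Let $Q'$ retain those terms of $Q$ in which $F$ has one edge of each color. The average of $Q'$ over colorings is $(k!/k^k)Q$. Hence some coloring satisfies
$$\big(\mathbb E\|Q\|_r^r\big)^{1/r}\le e^k\big(\mathbb E\|Q'\|_r^r\big)^{1/r}. \tag{6}$$

**Step 3: Khintchine's inequality.** The noncommutative Khintchine inequality [LP91, Buc01] states that for deterministic matrices $A_i$ of equal size, independent uniform signs $\varepsilon_i$, and even $r$,
$$\Big(\mathbb E\Big\|\sum_i\varepsilon_iA_i\Big\|_r^r\Big)^{1/r}\le\sqrt r\,\max\{\|A_{\rm row}\|_r,\|A_{\rm col}\|_r\}.$$
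Here $A_{\rm row}$ places the $A_i$ side by side, and $A_{\rm col}$ stacks them vertically. By symmetrization and the contraction principle, the same holds with $x_i$ in place of $\varepsilon_i$, at the cost of a factor $C=2/\sqrt{p(1-p)}$.

The matrix $Q'$ is linear in the variables of each color. Apply the inequality to one color, conditionally on the others, and bound the $r$th power of the maximum by the sum of the two $r$th powers. The two resulting matrices are again linear in each remaining color, so we can repeat this.

Each step moves the edge of one color into the row index or the column index. After $k$ steps we have $2^k$ deterministic matrices, each a submatrix of some $Q_\ell$. Thus
$$\mathbb E\|Q'\|_r^r\le(C\sqrt r)^{rk}\,2^k\max_\ell\|Q_\ell\|_r^r .$$
Combining this with (4)–(6) gives $w^2\le(C_pr)^{k+1}m^2n^{-1+2/r}$ for a suitable $C_p$. ∎

### A.3 Proof of Proposition 3

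The *type* $\alpha$ of a pair $(i,F)$ is its orbit under relabeling. Write $|\alpha|=|F|$, and let $\mathsf v(\alpha)$ be the number of vertices covered by $F\cup\{i\}$. A set of $n'$ vertices carries $\nu_\alpha(n')=(n')_{\mathsf v(\alpha)}/\mathsf{aut}(\alpha)$ pairs of type $\alpha$.

For a split triple, let $F_1$ be the part of $F$ in the component of $i$, and put $F_2=F\setminus F_1$. One of the components of $i$ and $j$ contains at most half of $F$. Since $\Sigma$ is symmetric, we may assume $|F_1|\le|F_2|$ at the cost of a factor $2$.

Let $\alpha$ and $\beta$ be the types of $(i,F_1)$ and $(j,F_2)$. Then $F_1\cup\{i\}$ is connected, and
$$|\alpha|\le K,\qquad|\alpha|\le|\beta|\le2K,\qquad\mathsf v(\beta)\le2|\beta|+2 .$$
The two pairs are vertex-disjoint, so $(\alpha,\beta)$ determines the orbit of the triple. Write $\widehat\Sigma(\alpha,\beta)$ for its coefficient. The orbit has at most $\nu_\alpha(n)\nu_\beta(n)$ elements.

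Partition $[n]$ into sets $V_1,V_2$ of sizes $n_1=\lfloor\delta n/3\rfloor$ and $n_2=n-n_1$. All types in question have at most $4K+2\le\delta n/6$ vertices. With $L=6/\delta$, this gives
$$\nu_\alpha(n)\le L^{\mathsf v(\alpha)}\nu_\alpha(n_1),\qquad\nu_\beta(n)\le(1+\delta)^{\mathsf v(\beta)}\nu_\beta(n_2). \tag{7}$$

Let $(\mathbf e_i)$ be the standard basis of $\mathbb R^{\mathcal E}$. Define the vector-valued function
$$\psi_\alpha=\nu_\alpha(n_1)^{-1/2}\sum_{(i,F_1)\text{ of type }\alpha\text{ in }V_1}\chi_{F_1}\mathbf e_i ,$$
and define $\psi'_\beta$ in the same way on $V_2$. For the inner product $\mathbb E[\psi^\top\psi']$, each $\psi_\alpha$ is a unit vector and the $\psi'_\beta$ are orthonormal. Since $V_1$ and $V_2$ are disjoint,
$$\mathbb E\big[\psi_\alpha^\top\Sigma\,\psi'_\beta\big]=\sqrt{\nu_\alpha(n_1)\nu_\beta(n_2)}\;\widehat\Sigma(\alpha,\beta).$$
Bessel's inequality and $0\preceq\Sigma\preceq I$ now give, for every $\alpha$,
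$$\sum_\beta\nu_\alpha(n_1)\nu_\beta(n_2)\,\widehat\Sigma(\alpha,\beta)^2\le\mathbb E\big[\psi_\alpha^\top\Sigma^2\psi_\alpha\big]\le1. \tag{8}$$

Put $u=(1+\delta)s$. Because $(1+\delta)^2s\le1$ and $|\beta|\ge|\alpha|$,
$$s^{|\alpha|+|\beta|}(1+\delta)^{\mathsf v(\beta)}\le4\,s^{|\alpha|}\big((1+\delta)^2s\big)^{|\beta|}\le4u^{2|\alpha|}.$$
By (7) and (8), the sum in the proposition is at most $8\sum_\alpha L^{\mathsf v(\alpha)}u^{2|\alpha|}$.

Finally, $\alpha$ is determined by the connected motif $F_1\cup\{i\}$, the choice of $i$ in it, and whether $i\in F_1$. A motif with $k\le K+1$ edges thus gives at most $2k$ types, each with $|\alpha|\ge k-1$. The proposition follows. ∎

## Appendix B Proof of Lemmas

### B.1 Proof of Lemma 1

(a) A connected motif with $v$ vertices and $k$ edges consists of a spanning tree and $t=k-v+1$ further edges. There are at most $4^v$ unlabeled trees on $v$ vertices. So the number of such motifs is at most
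$$4^v\,(v^2/2)^t/t!\,. \tag{9}$$
Since $1/t!\le k^{v-1}/k!$, their contribution to $N_k(L)$ is at most
$$\frac{4L}{2^kk!}\,A_v,\qquad\text{where }A_v=v^{2k}\Big(\frac{8Lk}{v^2}\Big)^{v-1}.$$

We claim that $A_v\le(2k/(e\log k))^{2k}e^{o(k)}$, uniformly in $v$. The second factor of $A_v$ is always at most $e^{O(\sqrt k)}$, which settles the case $v\le k/\log^2k$. For larger $v$ we have $8Lk/v^2\le e^{-\lambda}$, where $\lambda=\log\big(k/(8L\log^4k)\big)\sim\log k$. Then
$$A_v\le e^\lambda\max_{y>0}y^{2k}e^{-\lambda y}=e^\lambda\Big(\frac{2k}{e\lambda}\Big)^{2k},$$
which proves the claim. Now use $k!\ge(k/e)^k$ and sum over $v\le k+1$.

(b) Let $v=\lfloor2k/\log k\rfloor$. Then $2k/v-\log v\to\infty$. By the connectivity theorem of Erdős and Rényi [ER59], a fraction $1-o(1)$ of the labeled graphs with $v$ vertices and $k$ edges are connected. The number of labeled graphs is
$$\binom{\binom v2}k=\Big(\frac{2ek}{\log^2k}\Big)^ke^{o(k)}.$$
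Each motif arises at most $v!\le k^v\le e^{2k}$ times, which gives (b).

(c) Fix $\theta'\in(\theta,1)$. The function $\kappa$ is increasing for $k\ge8$. By (a) and (3), there is a constant $k_0$ such that for small $u$ and $k_0\le k\le K+1$,
$$N_k(L)^{1/k}u^2\le\theta',\qquad N_k(L)^{1/k}\le k .$$
The $k$th term is then at most $k^2(\theta')^{k-1}$. The terms with $k<k_0$ contribute $O(1)$. ∎

### B.2 Proof of Lemma 2

Expand $\phi_H\phi_{H'}$ over pairs of copies $(F,F')$. Let $W$ collect the vertex-disjoint pairs. Since $H$ and $H'$ are connected, each monomial of $W$ arises from one pair if $H\ne H'$, and from two if $H=H'$. This gives the bound on $\|W\|$.

The remaining part has mean $\mathbf 1\{H=H'\}$. Let $R$ be this part minus its mean. We can write
$$\phi_H=\big((n)_v\,\mathsf{aut}(H)\big)^{-1/2}\sum_\sigma\chi_{\sigma(H)},$$
where $\sigma$ ranges over the injections $V(H)\to[n]$. Hence
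$$\|R\|^2\le(n)_v^{-2}\sum\big|\operatorname{Cov}(\chi_{F_1}\chi_{F_2},\ \chi_{F_3}\chi_{F_4})\big| .$$
The sum is over quadruples of injections of $H,H',H,H'$ whose images $F_1,F_2$ share a vertex and whose images $F_3,F_4$ share a vertex.

Suppose that a covariance is nonzero. Then every edge of the union lies in at least two of the four copies, and $F_1\cup F_2$ shares an edge with $F_3\cup F_4$. So the union is connected, and each of its vertices lies in at least two copies.

Suppose that every vertex lay in exactly two copies. Then the endpoints of any edge would lie in the same two copies. By connectivity, all vertices would lie in the same two copies, leaving the other two empty. This is impossible, so the union has at most $2v-1$ vertices.

There are at most $n^{2v-1}(2v)^{4v}$ such quadruples, and each covariance is at most $e^{O(k)}$ in absolute value. Since $(2v)^{4v}\le k^{4v}\le e^{8k}$ and $(n)_v\ge(n/2)^v$, we obtain $\|R\|^2\le e^{O(k)}/n$. ∎

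### B.3 Proof of Lemma 3

**Visible motifs.** A motif is visible exactly when all its components lie in $\mathcal V$. For such an $H$, let $j_U$ be the number of its components isomorphic to $U$, and put
$$h_H(Z)=\prod_{U\in\mathcal V}\mathrm{He}_{j_U}(Z_U)/\sqrt{j_U!}\,,$$
where $\mathrm{He}_j$ is the $j$th Hermite polynomial. Together with $1$, these functions form an orthonormal basis of $L^2(Z)$. In our normalization, Janson's theorem [Jan94, Theorem 1] states that $\phi_H\to h_H(Z)$ in distribution, jointly for any finite set of visible motifs.

**Other motifs.** Suppose that $H$ contains a motif $H'$ with $n^{\mathsf v(H')}p^{\mathsf e(H')}\to0$. Group the injections $\sigma$ of $V(H)$ by their restriction $\sigma'$ to $V(H')$. This gives
$$\phi_H=O(n^{-\mathsf v(H)/2})\sum_{\sigma'}\chi_{\sigma'(H')}Y_{\sigma'},\qquad Y_{\sigma'}=\sum_{\sigma\text{ extending }\sigma'}\chi_{\sigma(E(H)\setminus E(H'))}.$$
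The factors $\chi_{\sigma'(H')}$ and $Y_{\sigma'}$ are independent. Each monomial occurs $O(1)$ times in $Y_{\sigma'}$, so $\|Y_{\sigma'}\|^2=O(n^{\mathsf v(H)-\mathsf v(H')})$. Also $\mathbb E|x_i|\le2\sqrt p$. Therefore
$$\mathbb E|\phi_H|=O\Big(\big(n^{\mathsf v(H')}p^{\mathsf e(H')}\big)^{1/2}\Big)\to0 .$$

**The limit.** By tightness, along a subsequence $(\Phi_1,(\phi_H)_{H\text{ visible}})$ converges in distribution to some $(B,(h_H(Z))_H)$. Put $f_b(Z)=\mathbb P(B=b\mid Z)$. The $\phi_H$ are bounded in $L^2$, hence uniformly integrable. So $\langle\mathbf 1\{\Phi_1=b\},\phi_H\rangle$ tends to $\mathbb E[f_bh_H]$ if $H$ is visible, and to $0$ otherwise. Define $g_{b'}$ from $\Phi_2$ in the same way, along a further subsequence.

In (1), applied to these indicators, the terms with $\mathsf e(H)>k$ contribute at most $\rho^k$ in absolute value, uniformly in $n$. So we may pass to the limit term by term:
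$$\mathcal P_1(\Phi_1=b,\Phi_2=b')\to\mathbb Ef_b\,\mathbb Eg_{b'}+\sum_{H\text{ visible}}\rho^{\mathsf e(H)}\,\mathbb E[f_bh_H]\,\mathbb E[g_{b'}h_H].$$
By Mehler's formula, the limit equals $\mathbb E[f_b(Z)g_{b'}(Z')]$. This is the required Markov chain. The statement about signs follows from the continuous mapping theorem. ∎

### B.4 Proof of Lemma 4

(a) A visible connected motif with $k$ edges has $ak\le v\le k+1$ vertices. Thus $t\le\min\{k,(1-a)k+1\}$ in (9). Using $v^2/2\le2k^2$ and $k^t/t!\le e^k$, we bound (9) by $4^{k+1}(2e)^kk^{(1-a)k+1}$. Summing over $v$ proves (a).

(b) Put $d=1/a-1$, and start with the path $1,2,\dots,v$. Let each vertex $u$ choose $d_u=\lfloor du\rfloor-\lfloor d(u-1)\rfloor$ further neighbors among $u+2,\dots,u+\lfloor v/3\rfloor$, taken modulo $v$. Every chosen edge determines the endpoint that chose it. So different choices give different simple labeled graphs, each with $k=v-1+\lfloor dv\rfloor\le v/a$ edges.

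Split a nonempty vertex set $S$ into maximal intervals of the path. An interval of $\ell$ vertices contains $\ell-1$ path edges, and its vertices choose fewer than $d\ell+1$ edges. Hence $S$ spans fewer than $(1+d)|S|=|S|/a$ edges. All these graphs are therefore visible.

For large $v$, there are at least $(v/(4d+4))^{\lfloor dv\rfloor}$ choices. The number of choices that yield a given motif is at most its number of directed Hamilton paths. This is at most $v\prod_u\deg(u)\le v(2/a)^v$, by the inequality of arithmetic and geometric means. Dividing proves (b). ∎

### B.5 Proof of Lemma 5

Beckner's two-point inequality and its tensorization [Bec75] state that on the uniform cube, for $0<|\tau|\le1$ and $q=1+\tau^2$,
$$\|T_{\mathrm i\tau}f\|_{L^{q/(q-1)}}\le\|f\|_{L^q}.$$
Let $\mu$ denote uniform measure. By Hölder's inequality,
$$\big|\mathbb E[\mathbf 1_S\,T_{\mathrm i\tau}\mathbf 1_{S'}]\big|\le\mu(S\times S')^{1/q}.$$
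By concavity, any family of at most $2^m$ disjoint rectangles therefore satisfies
$$\sum\big|\mathbb E[\mathbf 1_S\,T_{\mathrm i\tau}\mathbf 1_{S'}]\big|\le2^{m(1-1/q)}\le2^{m\tau^2}. \tag{10}$$
This also holds for $\tau=0$.

Let $z=s+\mathrm it$ with $|z|\le1/2$, and put $\tau=t/(1-|s|)$, so that $|\tau|\le2|z|\le1$. The quantity $\mathbb E[f\,T_zg]$ is the integral of $f(x)g(x')$ against the complex measure $\prod_j\frac14(1+zx_jx'_j)$. Each factor is a convex combination:
$$\frac{1+zx_jx'_j}4=|s|\,\frac{1+\operatorname{sgn}(s)x_jx'_j}4+(1-|s|)\,\frac{1+\mathrm i\tau x_jx'_j}4 .$$
The first fraction on the right is a probability measure on $\{\pm1\}^2$. So the product is an average of measures of the following kind: some coordinates of both inputs are fixed, and the others have correlation $\mathrm i\tau$.

Relabeling one input and fixing coordinates both take disjoint rectangles to disjoint rectangles. Hence (10) gives
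$$|h(z)|\le2^{4m|z|^2}\qquad(|z|\le1/2).$$
Apply Cauchy's estimate on the circle of radius $R=\frac12\min\{k/m,1\}^{1/2}$. It gives $|c_k|\le2^kR^{-k}$, which is the claim. ∎
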